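# Triangular Factored Approximate Inverses of Nearly Linear Size for H-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how sparse the triangular factor of an accurate factored approximate inverse can be. Every symmetric H-matrix $A$ of order $n$ with positive diagonal can be reordered so that an upper triangular matrix $Z$ with $n(e^{1/\varepsilon}\log 2n)^{O(1)}$ nonzeros satisfies $\kappa(Z^TAZ)\le1+\varepsilon$, where $0<\varepsilon\le 1$. The exponential is necessary: for the three-dimensional Poisson matrix, every such factor has $\Omega(n\min\{e^{c/\varepsilon},n^{2/15}\})$ nonzeros in every ordering. On the same matrix, a factor dominated entrywise by the exact one, as in the FAPINV algorithm, needs $\Omega(n^{4/3}/\kappa)$ nonzeros to reach condition number $\kappa$. For nonsymmetric H-matrices we obtain two triangular factors of nearly linear size and condition number $O(\log^2n)$. The upper bounds are existence results.

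## 1. Introduction

Let a large linear system
$$Ax=b,\qquad A\in\mathbb R^{n\times n},$$
be solved by a preconditioned Krylov subspace method. Two kinds of triangular preconditioner are in common use. An incomplete factorization approximates $A$ and is applied by substitution. A factored approximate inverse consists of sparse triangular matrices $W$ and $Z$ for which $WAZ$ is well conditioned, and is applied by two matrix-vector products. In the symmetric case one takes $W=Z^T$. The FSAI [7], AINV [1] and FAPINV [11, 18] algorithms are of the second kind.

Salkuyeh, Rafiei and Roohani [13] studied the breakdown of FAPINV and obtained an ILU factorization from its multipliers. Their setting is the class of H-matrices. These are the matrices whose comparison matrix $\hat A$, with diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$, is a nonsingular M-matrix. Absence of breakdown leaves a basic question open: does an H-matrix have triangular inverse factors that are both sparse and effective?

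The corresponding question for incomplete factorizations is well understood. Symmetric diagonally dominant matrices have spectrally accurate Cholesky factors of linear size, by Lee, Peng and Spielman [10]. Kyng and Sachdeva [8] obtain accuracy $\varepsilon$ with nearly linear fill that is polynomial in $1/\varepsilon$. Cohen et al. [2] treat Eulerian Laplacians. These results do not make the inverses of the factors sparse. Peng and Spielman [12] approximate the inverse itself, but by a chain of sparse matrices whose length grows with the condition number.

The closest result on triangular inverse factors is that of Schäfer, Sullivan and Owhadi [14]. They prove that Green's matrices of elliptic operators of order $2s$ in dimension $d<2s$, at homogeneously distributed points, have nearly sparse Cholesky factors. This excludes the three-dimensional Laplacian, unless point values are replaced by another basis.

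In this paper we answer the question for all H-matrices, with bounds that do not depend on the entries, the graph or the condition number. In the symmetric case with positive diagonal, condition number $1+\varepsilon$ is attained with $(e^{1/\varepsilon}\log 2n)^{O(1)}$ nonzeros per row on average (Theorem 1). In general, condition number $O(\log^2 n)$ is attained with polylogarithmically many (Theorem 2). Theorem 3 shows, for the three-dimensional Poisson matrix, that the factor $e^{c/\varepsilon}$ cannot be avoided and that dropping entries cannot produce such factors. Thus inverse factors depend on the accuracy quite differently from Cholesky factors.

The idea is as follows. A column of the exact inverse factor consists of a sparse peak and a flat tail. The tails cannot be discarded, but those of a suitable block of columns have low numerical rank. We multiply the block by a matrix that is triangular and almost orthogonal, and that moves the tails into a few columns. Such matrices exist because triangular truncation is unbounded. We use the Hilbert-type example familiar from Kahan's work [6], and a related phenomenon appears in the similarity theory of nests [3, 9]. Level sets of harmonic functions were used for a different purpose by Schild, Rao and Srivastava [15]. Our sampling arguments are in the style of Spielman and Srivastava [16].

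Section 2 reviews the inverse factors. Section 3 contains the main theorem, Section 4 the nonsymmetric case and Section 5 the lower bounds. Concluding remarks are in Section 6.

## 2. A review of the inverse factors

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We assume $n\ge2$ and put $V=\{1,\dots,n\}$ and $\ell=\lceil\log_2n\rceil$. We write $\|X\|$ for the spectral norm, $\kappa(X)=\|X\|\|X^{-1}\|$, and $\|X\|_A=\|A^{1/2}X\|$. Absolute values and inequalities are entrywise, as are products and functions of vectors. A matrix written $O(t)$ has norm at most $Ct$.

In Sections 2 and 3, $A$ is a symmetric H-matrix with positive diagonal. Irreducible blocks can be treated separately, and we can scale both sides by $\operatorname{diag}(\hat A^{-1}\mathbf 1)$. So we assume that $A$ is irreducible and strictly diagonally dominant. Then
$$y^TAy=\sum_{u<v}w_{uv}(y_u-\sigma_{uv}y_v)^2+\sum_uw_uy_u^2, \tag{1}$$
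where $w_{uv}=|a_{uv}|$ for $u\ne v$, $\sigma_{uv}=\pm1$ and $w_u>0$. In particular $|y|^T\hat A|y|\le y^TAy$.

For $T\subset V$, let $\mathcal V_T$ be the space of vectors vanishing on $T$. Let $G_T$ be the inverse of the principal submatrix of $A$ on $V\setminus T$, padded with zeros. For $v\notin T$ put
$$c_v=1/G_T(v,v),\qquad h_v=h_v^{(T)}=c_vG_Te_v .$$
The vector $h_v$ minimizes $\|y\|_A$ over $y\in\mathcal V_T$ with $y_v=1$. Moreover, $Ah_v$ vanishes outside $T\cup\{v\}$, and $h_u^TAh_v=c_uh_v(u)$. If $T=\{v+1,\dots,n\}$, then $h_v$ is the $v$th column of the exact unit triangular inverse factor, and $c_v$ is the pivot.

Define $\hat G_T$ and $\hat h_v$ in the same way from $\hat A$. Consider the walk that moves from $u$ to $v$ with probability $w_{uv}/a_{uu}$ and stops with the remaining probability. Then $\hat h_v(u)$ is the probability that the walk from $u$ visits $v$ before $T$. Expansion over paths gives $|G_T|\le\hat G_T$ and $|h_v|\le\hat h_v\le1$. Both $\hat G_T$ and $\hat h_v$ decrease when $T$ grows or a nonnegative diagonal matrix is added to $A$.

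We cut numbers into slices. Put $b_0=0$ and $b_i=2^{i-1-\ell}$ for $1\le i\le\ell+1$. For $0\le i\le\ell$ let
$$t_i=b_{i+1}-b_i,\qquad \varphi_i(x)=\operatorname{sign}(x)\min\{(|x|-b_i)_+,\,t_i\}.$$
On $[-1,1]$ we have $\sum_i\varphi_i(x)=x$ and
$$\sum_{i:\,\varphi_i(x)\ne0}t_i\le2|x|+\frac1n. \tag{2}$$
For $0<x'\le x\le1$ we also have
$$\sum_i\frac{(\varphi_i(x)-\varphi_i(x'))^2}{t_i}\le\frac{4(x-x')^2}{x}. \tag{3}$$
Indeed, if $x'\ge x/2$, then only slices with $t_i>x/4$ contribute. Otherwise the sum is at most $x-x'\le2(x-x')^2/x$.

**Lemma 1.** *(a) If $\varphi$ is odd, nondecreasing and 1-Lipschitz, then $\|\varphi(h_v)\|_A^2\le\varphi(1)c_v$.*

*(b) If $\sum_{i:f_i(u)\ne0}\|f_i\|_A^2\le b$ for all $u$, then $\|\sum_iA^{1/2}f_if_i^TA^{1/2}\|\le2b$.*

**Proof.** Comparing the terms of (1) gives $\|\varphi(h_v)\|_A^2\le\varphi(h_v)^TAh_v=\varphi(1)c_v$. For (b), $(f_i^TAy)^2$ is at most $\|f_i\|_A^2$ times the sum of the terms of (1) that meet the support of $f_i$. Each term involves at most two indices. □

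We use Schur's test: if $x_{uv}^2\le\alpha_{uv}\gamma_{uv}$ with $\alpha,\gamma\ge0$, then $\|X\|^2\le\max_u\sum_v\alpha_{uv}\cdot\max_v\sum_u\gamma_{uv}$.

We also use the matrix Chernoff and Bernstein inequalities [17, Theorems 5.1.1 and 6.1.1]. Let $Y_i$ be independent random matrices with at most $n$ rows and columns and $\|Y_i\|\le L$. If they are positive semidefinite, then
$$\mathbb E\Big\|\sum Y_i\Big\|\le2\Big\|\sum\mathbb EY_i\Big\|+CL\ell. \tag{4}$$
If they have mean zero, and $\sum\mathbb EY_iY_i^T$ and $\sum\mathbb EY_i^TY_i$ have norm at most $\nu$, then
$$\mathbb E\Big\|\sum Y_i\Big\|\le C\big(\sqrt{\nu\ell}+L\ell\big). \tag{5}$$
Finally, a sum of independent variables in $[0,1]$ exceeds $t$ with probability at most $2^{-t}$, provided $t$ is at least six times its mean. We call this the scalar Chernoff bound.

## 3. Existence of sparse inverse factors for symmetric H-matrices

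**Theorem 1.** *Let $A$ be a symmetric H-matrix with positive diagonal, and let $0<\varepsilon\le1$. After a suitable symmetric permutation of $A$, there is a nonsingular upper triangular matrix $Z$ such that*
$$\kappa(Z^TAZ)\le1+\varepsilon,\qquad \operatorname{nnz}(Z)\le n\,(e^{1/\varepsilon}\log2n)^C.$$

It suffices to obtain $Z^TAZ=I+O(\varepsilon)$ for $\varepsilon\le1/4$. We fix
$$\beta=c_0e^{-2/\varepsilon}\ell^{-5},\qquad \Lambda=\beta^{-4},\qquad\tau=\beta^{40},\qquad\eta=\beta^{60}.$$
Here $c_0$ is a sufficiently small absolute constant, and no other constant depends on it.

### 3.1. Sparsifying a product

Call a matrix $X$ with $n$ rows *$(s,\mu)$-decomposable* if each column is a sum $X_j=\sum_{i\in I_j}f_i$ of *pieces* with at most $s$ nonzeros, and there are weights $\omega_i>0$ such that
$$\sum_{i:\,f_i(u)\ne0}\omega_i\le\mu\ \text{ for all }u,\qquad\sum_{i\in I_j}\frac{\|f_i\|_A^2}{\omega_i}\le\mu\ \text{ for all }j.$$
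The index sets $I_j$ are disjoint, and the first sum runs over the pieces of all columns.

**Lemma 2.** *Let $X$ be $(s,\mu)$-decomposable with $\mu\ge1$. Let $N$ have $r\le n$ columns and $\||N|\|\le\mu$. There is a matrix $\tilde X$ with*
$$\|\tilde X-XN\|_A\le\beta,\qquad\operatorname{nnz}(\tilde X)\le C\mu^4\ell\beta^{-2}(n+rs).$$
*Its $k$th column is a combination of pieces of those $X_j$ for which $N_{jk}\ne0$.*

**Proof.** Let $\mathcal N=\begin{pmatrix}0&|N|\\|N|^T&0\end{pmatrix}$ and $x=(I-\mathcal N/2\mu)^{-1}\mathbf 1>0$. Then $\mathcal Nx\le2\mu x$. Write $x=(x',x'')$ according to the blocks.

For $i\in I_j$ and $N_{jk}\ne0$, the term $F=N_{jk}f_i$ occurs in column $k$ of $XN$. Associate with it the numbers
$$\rho=\omega_i|N_{jk}|\frac{x''_k}{x'_j},\qquad\gamma=\frac{\|f_i\|_A^2}{\omega_i}|N_{jk}|\frac{x'_j}{x''_k}.$$
Then $\rho\gamma=\|F\|_A^2$. The sum of $\rho$ over the terms with $F(u)\ne0$ is at most $2\mu^2$. So is the sum of $\gamma$ over the terms in any one column.

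Keep each term independently with probability $q=\min\{1,\lambda(\rho+\gamma)\}$, and divide it by $q$. If $q<1$, then $\|F\|_A/q\le1/\lambda$ and $\|F\|_A^2/q\le\min(\rho,\gamma)/\lambda$. Apply (5) to the error multiplied by $A^{1/2}$. By Lemma 1(b) and the bound on the sums of $\gamma$, we may take $\nu=4\mu^2/\lambda$.

For $\lambda=C\mu^2\ell\beta^{-2}$ the expected error is at most $\beta/3$. The expected number of nonzeros is at most $2\lambda\mu^2(n+rs)$. Markov's inequality completes the proof. □

### 3.2. Partitions of unity

We shall build the ordering from its end, and $T$ will be the set of indices already placed. Put $\Delta=C_1\ell\eta^{-3}$, with $C_1$ a large constant. Call $T$ *$s$-divisible* if there are finitely many vectors $\chi_\alpha$, each with at most $s$ nonzeros, and weights $\omega_\alpha>0$ such that
$$\sum_\alpha\chi_\alpha=\mathbf 1,\qquad\sum_{\alpha:\,\chi_\alpha(u)\ne0}\omega_\alpha\le3,\qquad\sum_\alpha\frac{\|\chi_\alpha y\|_A^2}{\omega_\alpha}\le\Delta\|y\|_A^2$$
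for all $u\in V$ and $y\in\mathcal V_T$. The empty set is $n$-divisible, and the property persists when $T$ or $s$ grows.

**Lemma 3.** *Let $T$ be $s$-divisible, and let $B\subset V\setminus T$ satisfy $\sum_{v\in B}\hat h_v^{(T)}\le\beta^{-1}\mathbf 1$. For $v\in B$ let $H_v$ be a multiple of $h_v^{(T_v)}$, where $T_v\supset T$, with $\|H_v\|_A^2\le2$. Then $H=[H_v]$ is $(s,\beta^{-C})$-decomposable, and the pieces of $H_v$ vanish on $T_v$.*

**Proof.** If $H_v=a\,h_v^{(T_v)}$, use the pieces $a\chi_\alpha\varphi_i(h_v^{(T_v)})$ with weights $\omega_\alpha t_i$. By (2), the weights at any index add up to at most $3(2/\beta+1)$. By divisibility and Lemma 1(a), the column sums are at most $2\Delta(\ell+1)$. □

The next lemma gives a diagonal matrix $M$ such that $T$ is divisible once $A$ dominates $M$ on $\mathcal V_T$. Its first part will supply the low rank of the tails.

**Lemma 4.** *Let $1\le s<n$ be an integer. There are a diagonal matrix $M=\operatorname{diag}(M_v)\ge0$ and a vector $\vartheta\ge0$ with $\sum_v\vartheta_v\le n/s$ such that, with $\Gamma=(\hat A+M)^{-1}M$:*

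*(a) $\sum_v(\Gamma_{uv}-\vartheta_v)_+\le\eta$ whenever $M_u>0$;*

*(b) every set $T$ with $\hat G_TM\mathbf 1\le\mathbf 1$ is $s$-divisible.*

**Proof.** For any $M\ge0$, the matrix $\Gamma$ is nonnegative with row sums at most one. Each column attains its maximum on the diagonal. Let $\vartheta_v$ be the $(s+1)$st largest entry of column $v$. Then $\sum\vartheta_v\le n/s$, and the numbers
$$m_u=\sum_v(\Gamma_{uv}-\vartheta_v)_+$$
depend continuously on $M$.

Put $M_*=4\max_u a_{uu}/\eta$. Apply Brouwer's theorem on $[0,M_*]^n$ to the map that replaces each $M_u$ by the projection of $M_u+\eta-m_u$ onto $[0,M_*]$. At a fixed point, $m_u\le\eta$ if $M_u>0$, and $m_u\ge\eta$ if $M_u<M_*$. This proves (a).

We claim that $m_u\ge\eta/2$ for all $u$. If not, then $M_u=M_*$ for such a $u$. So $\Gamma_{uu}\ge M_u/(a_{uu}+M_u)\ge1-\eta/4$, and $\vartheta_u>1-3\eta/4$. Choose $u'\ne u$ with $\Gamma_{u'u}=\vartheta_u$. Then $m_{u'}\le1-\vartheta_u<\eta$, so $M_{u'}=M_*$ and $\Gamma_{u'u'}\ge1-\eta/4$. The sum of row $u'$ now exceeds one, a contradiction.

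By irreducibility, column $v$ of $\Gamma$ is positive if $M_v>0$ and is zero otherwise. Below, $v$ runs over the positive columns. For $\alpha=(v,i)$ put
$$g_\alpha(u)=\big(\varphi_i(\Gamma_{uv})-\varphi_i(\vartheta_v)\big)_+,\qquad\omega_\alpha=t_i,\qquad\chi_\alpha(u)=g_\alpha(u)/m_u .$$
Each $\chi_\alpha$ has at most $s$ nonzeros, and $\sum\chi_\alpha=\mathbf 1$. The bound on the weights follows from (2). By (3),
$$\mathcal I(u,u'):=\sum_\alpha\frac{(g_\alpha(u)-g_\alpha(u'))^2}{\omega_\alpha}\le4\sum_v\frac{(\Gamma_{uv}-\Gamma_{u'v})^2}{\max(\Gamma_{uv},\Gamma_{u'v})}.$$
We have $\sum_\alpha g_\alpha(u)^2/\omega_\alpha\le m_u$, and Cauchy–Schwarz gives $(m_u-m_{u'})^2\le6\,\mathcal I(u,u')$. Hence
$$\sum_\alpha\frac{\chi_\alpha(u)^2}{\omega_\alpha}\le\frac2\eta,\qquad\sum_\alpha\frac{(\chi_\alpha(u)-\chi_\alpha(u'))^2}{\omega_\alpha}\le C\eta^{-3}\mathcal I(u,u').$$
The product rule applied to each term of (1) yields
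$$\sum_\alpha\frac{\|\chi_\alpha y\|_A^2}{\omega_\alpha}\le\frac4\eta\|y\|_A^2+C\eta^{-3}\sum_uy_u^2\sum_{u'\ne u}w_{uu'}\mathcal I(u,u'). \tag{6}$$

To bound the last sum, let $\psi(x)=x(1-\log x)$ and $f_u=\sum_v\psi(\Gamma_{uv})$. Then $0<f_u\le1+\log n$. On $(0,1]$ we have $\psi'\ge0$, $\psi(x)\ge x\psi'(x)$ and
$$\psi(x)-\psi(x')\ge\psi'(x)(x-x')+\frac{(x-x')^2}{2\max(x,x')}.$$
Since $(\hat A+M)\Gamma=M\ge0$, these inequalities give
$$\big((\hat A+M)f\big)_u\ge\frac18\sum_{u'\ne u}w_{uu'}\mathcal I(u,u').$$
From $y_u^2f_{u'}/f_u+y_{u'}^2f_u/f_{u'}\ge2|y_uy_{u'}|$ we get the classical ground state inequality
$$\sum_uy_u^2\,\frac{((\hat A+M)f)_u}{f_u}\le|y|^T(\hat A+M)|y| .$$
If $\hat G_TM\mathbf 1\le\mathbf 1$, then $\hat G_TM$ has spectral radius at most one. For $y\in\mathcal V_T$ the right side is then at most $2|y|^T\hat A|y|\le2\|y\|_A^2$. So the last sum in (6) is at most $C\ell\|y\|_A^2$, which proves (b). □

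### 3.3. Constructing one block of columns

An ordered set $B\subset V\setminus T$ is *good* if there are matrices $U_B$ and $Z_B$, with columns indexed by $B$, such that:

1. The columns of $U_B$ lie in $\mathcal V_T$ and are $A$-orthogonal to $\mathcal V_{T\cup B}$, and $U_B^TAU_B=I+O(\varepsilon)$.
2. $\|Z_B-U_B\|_A\le C\beta$ and $\operatorname{nnz}(Z_B)\le n\beta^{-C}$.
3. Column $v$ of $Z_B$ vanishes on $T$ and on the elements of $B$ that follow $v$.

The empty set is good.

**Lemma 5.** *Let $T$ be $2s$-divisible, $\mathcal A\subset V\setminus T$ and $0<p\le\beta$. Suppose that there are numbers $\theta_v\ge0$ such that, for all $u\in V$,*
$$p\sum_{v\in\mathcal A}\hat h_v(u)\le\beta, \tag{7}$$
$$\sum_{v\in\mathcal A}\big(p\hat h_v(u)-\theta_v\big)_+\le2\eta,\qquad\sum_{v\in\mathcal A}\theta_v\le\frac{2n}s. \tag{8}$$
*Then $\mathcal A$ can be split into at most $\ell+2$ classes with the following property. Each class $\mathcal C$ has a random ordered subset $B$ that is good with probability at least $1-C\beta^2$. For distinct $u,v\in\mathcal C$,*
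$$\Pr(v\in B)\ge p/2,\qquad\Pr(u,v\in B)\le4p^2 .$$

**Proof.** The first class consists of the $v$ with $\theta_v>\tau p/2$. Include each of them in $B$ independently with probability $p$. Then $\mathbb E|B|\le4n/(\tau s)$. By Markov's inequality and the scalar Chernoff bound, with probability $1-C\beta^2$ we have $|B|\le n\beta^{-C}/s$ and $\sum_{v\in B}\hat h_v\le\beta^{-1}\mathbf 1$.

Order $B$ arbitrarily, and let $T_v$ consist of $T$ and the elements of $B$ after $v$. The normalized vectors $h_v^{(T_v)}$ are $A$-orthonormal, and we take them as $U_B$. Lemmas 3 and 2, with $N=I$, give $Z_B$.

From now on $v$ satisfies $\theta_v\le\tau p/2$. Say that $u$ is *near* $v$ if $\hat h_v(u)>\tau$. By (8), each $u\in V$ is near at most $d=4\eta/(\tau p)$ such indices $v$. Note that $pd=4\beta^{20}$.

Let $\mathcal C'$ be the set of indices not yet assigned to a class. By double counting, at least half of the $v\in\mathcal C'$ have at most $4d$ near elements in $\mathcal C'$ and at most $4nd/|\mathcal C'|$ near elements in $V$. They form the next class. At most $\ell+1$ classes arise in this way.

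Fix one of them, $\mathcal C$. Call distinct $u,v\in\mathcal C$ *neighbours* if one is near the other. Each $v\in\mathcal C$ has at most $5d$ neighbours, and at most $4nd/|\mathcal C|$ near elements in $V$.

*Step 1: the tails.* Define the peak $k_v=\operatorname{sign}(h_v)(|h_v|-\tau)_+$. By Lemma 1(a), $\|k_v\|_A^2\le c_v$ and $\|h_v-k_v\|_A^2\le\tau c_v$. Let
$$Y_0=\Big[\sqrt{p/c_v}\,A^{1/2}h_v\Big]_{v\in\mathcal C},\qquad X_0=\Big[\sqrt{p/c_v}\,A^{1/2}(h_v-k_v)\Big]_{v\in\mathcal C}.$$
Lemma 1(b) gives $\|Y_0-X_0\|^2\le2pd$. The matrix $\mathcal K=Y_0^TY_0$ is diagonally similar to $(p\,h_v(u))_{u,v\in\mathcal C}$, so $\|\mathcal K\|\le\beta$ by (7). Put
$$P=\Lambda\mathcal K(I+\Lambda\mathcal K)^{-1}.$$
Then $\|P\|\le1$ and $\|Y_0(I-P)\|\le\Lambda^{-1/2}=\beta^2$.

Let $D$ be diagonal, with entries $pc_v$ on $\mathcal C$ and zero elsewhere. Let $G'$ be the matrix $G_T$ formed from $A+\Lambda D$. By the Woodbury formula, $P$ is the restriction of $\Lambda D^{1/2}G'D^{1/2}$ to $\mathcal C$. Put $\Pi_{uv}=\Lambda|G'(u,v)|D_{vv}$ for $u,v\in\mathcal C$. Comparison with $\hat A+\Lambda D$, together with $G'(v,v)\le1/c_v$, gives
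$$\sum_v\Pi_{uv}\le1,\qquad\Pi_{uv}\le\Lambda p\,\hat h_v(u),\qquad P_{uv}^2=\Pi_{uv}\Pi_{vu}.$$
Define $R_{uv}=P_{uv}\min\{1,\Lambda\theta_v/\Pi_{uv}\}$, with $R_{uv}=0$ if $\Pi_{uv}=0$. Then
$$R_{uv}^2\le\min\{\Pi_{uv},\Lambda\theta_v\}\,\Pi_{vu},\qquad(P-R)_{uv}^2\le(\Pi_{uv}-\Lambda\theta_v)_+\Pi_{vu}.$$
By Schur's test and (8),
$$\||R|\|\le1,\qquad\|Re_v\|^2\le\Lambda\theta_v,\qquad\|P-R\|^2\le2\Lambda\eta .$$
Consequently, with $E=X_0-Y_0R$,
$$Y_0(RR^T-I)=O(\beta^2),\qquad E=O(\beta^2),\qquad\|Ee_v\|^2\le p\beta^{36}. \tag{9}$$

*Step 2: a triangular rotation.* Put $\xi=1-e^{-\pi/(2\varepsilon)}$, so that $1-\xi\ge\beta$ and $\varepsilon\sum_{k\ge1}\xi^k/k=\pi/2$. Let $J$ be the least integer with $\xi^J\le\beta^4$. Then $J\le\beta^{-2}$. Let $x\in\mathbb R^J$ be the positive unit vector with $x_i$ proportional to $\xi^{J-i}$. Then $x_i^2\ge\beta^9$ for all $i$.

Let $L_{ij}=\varepsilon/(j-i)$ for $1\le i<j\le J$, and $L_{ij}=0$ otherwise. We have $(x^TL)_j=\varepsilon x_j\sum_{k<j}\xi^k/k$. This differs from $\pi x_j/2$ by at most $\xi^J/(1-\xi)\le\beta^3$. Hence $\|x^TL-\frac\pi2x^T\|\le\beta^2$.

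Put $\Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ and $\Theta=L\otimes\Omega$. The matrix $\Theta$ is strictly upper triangular. Its rows and columns are indexed by the *labels* $(1,1),(1,2),(2,1),\dots,(J,2)$. Hilbert's inequality [5] gives $\|L-L^T\|\le\pi\varepsilon$. So
$$\|\Theta+\Theta^T\|\le\pi\varepsilon,\qquad\||\Theta|\|\le\varepsilon(1+\log J)\le\log(1/\beta).$$
In particular $\|e^{t\Theta}\|\le2$ for $0\le t\le1$. We use the identity
$$We^{S}-e^{S'}W=\int_0^1e^{(1-t)S'}(WS-S'W)e^{tS}\,dt \tag{10}$$
with $W=x^T\otimes I_2$, $S=\Theta$ and $S'=\frac\pi2\Omega$. Since $e^{\pi\Omega/2}=\Omega$, its first row gives
$$(x\otimes e_1)^Te^\Theta=(x\otimes e_2)^T+O(\beta^2). \tag{11}$$

*Step 3: sampling.* Independently, give each $v\in\mathcal C$ at most one label. Label $a$ is given with probability $q_a(v)$, where
$$q_{(i,1)}(v)=px_i^2,\qquad q_{(i,2)}(v)=\theta_v/\sqrt\tau\le p\beta^{20}.$$
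The probability $p_v$ that $v$ is labelled lies in $[p,2p]$. Let $B$ be the set of labelled indices with no labelled neighbour, ordered by label. Then $\Pr(v\in B)\ge p(1-10pd)\ge p/2$, and $\Pr(u,v\in B)\le4p^2$.

We need the following estimate. Fix a set of labels. Let $\delta_v$ indicate that $v$ receives one of them, and let $q_v=\mathbb E\delta_v$. Let $F=[F_v]$ have at most $n$ rows, with $\|F\|\le1$ and $\|F_v\|^2\le\beta^{16}q_v$. Omitting terms with $q_v=0$, we claim that
$$\mathbb E\Big\|\sum_{v\in B}\frac{\delta_v}{q_v}F_vF_v^T-FF^T\Big\|\le C\beta^7. \tag{12}$$
With $\mathcal C$ in place of $B$, this follows from (5). It remains to bound the terms of the removed indices.

Split $\mathcal C$ into $\mathcal C_1$ and $\mathcal C_2$ by fair coins. With probability at least $1/4$, a given removed index lies in $\mathcal C_1$ and has a labelled neighbour in $\mathcal C_2$. So, up to a factor four, it suffices to bound the expected norm of the sum over the $v\in\mathcal C_1$ that have a labelled neighbour in $\mathcal C_2$. Given the splitting and the labels in $\mathcal C_2$, these terms are independent. By (4), the conditional expectation is at most
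$$2\Big\|\sum_{u\text{ labelled}}\ \sum_{v\text{ neighbour of }u}F_vF_v^T\Big\|+C\ell\beta^{16}.$$
The inner sums have norm at most $10pd$, and the mean of the double sum has norm at most $10pd$. A second use of (4) bounds its expected norm by $Cpd\ell$. This proves (12).

Let $R_a$ have the columns $Re_v/\sqrt{q_a(v)}$, for the $v\in B$ with label $a$. Apply (12) to $R$ and $|R|$ for each single label. Apply it also to $E\operatorname{diag}(\sqrt{p_v/p})$ for the set of all labels. The bounds of Step 1 verify its hypotheses. By Markov's inequality, with probability $1-C\beta^3$ we have, for all $a$,
$$\|R_aR_a^T-RR^T\|\le\beta^2,\qquad\||R_a|\|^2\le2,\qquad p^{-1/2}E_B=O(\beta). \tag{13}$$
Here $E_B$ consists of the columns of $E$ in $B$.

Let $B_1$ and $B_2$ be the parts of $B$ with labels $(i,1)$ and $(i,2)$, respectively. With probability $1-C\beta^2$ we also have
$$|B|\le\frac{2p|\mathcal C|}{\beta^2},\qquad|B_2|\le\frac{n\beta^{-C}}s,\qquad\sum_{v\in B}\hat h_v\le\beta^{-1}\mathbf 1, \tag{14}$$
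$$\sum_{v\in B\setminus\{u\}}\hat h_v(u)\le12\beta\quad\text{for all }u\in B. \tag{15}$$
The first two bounds follow from Markov's inequality and (8), and the third from the scalar Chernoff bound. For (15), apply that bound to the sum of $\min\{\hat h_v(u)/\tau,1\}$ over all labelled $v$, and recall that $B$ contains no neighbours. We now assume (13)–(15).

*Step 4: moving the tails.* Let $\mathbf R$ be block diagonal with blocks $R_a$, and put
$$S=\mathbf R^T(\Theta\otimes I)\mathbf R,\qquad Q=e^S .$$
The matrix $S$ is strictly upper triangular, and $\|S+S^T\|\le2\pi\varepsilon$. Therefore $Q$ is unit upper triangular, $\|e^{tS}\|\le3$ on $[0,1]$, and
$$Q^TQ=I+O(\varepsilon),\qquad\||Q|\|\le\beta^{-2}.$$

Let $X$ and $Y$ consist of the columns in $B$ of $p^{-1/2}X_0$ and $p^{-1/2}Y_0$. Put $\mathbf W=(I\otimes Y_0)\mathbf R$. By (13), $X$ differs by $O(\beta)$ from the matrix with columns $p^{-1/2}Y_0Re_v$. The columns of that matrix with label $(i,1)$ form $x_iY_0R_{(i,1)}$. Its columns in $B_2$ have joint norm at most $C\sqrt J\beta^{10}$. Thus
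$$X=\big((x\otimes e_1)^T\otimes I\big)\mathbf W+O(\beta).$$
By (9) and (13),
$$\mathbf WS-(\Theta\otimes I)\mathbf W=(I\otimes Y_0)(\mathbf R\mathbf R^T-I)(\Theta\otimes I)\mathbf R=O(\beta).$$
So (10) gives $\mathbf WQ=(e^\Theta\otimes I)\mathbf W+O(\beta)$, and (11) gives
$$XQ=\big((x\otimes e_2)^T\otimes I\big)\mathbf W+O(\beta).$$
The first term on the right has zero columns in $B_1$. If $Q_1$ and $Q_2$ consist of the columns of $Q$ in $B_1$ and $B_2$, we conclude that
$$XQ_1=O(\beta). \tag{16}$$

*Step 5: the block.* The matrix $Y^TY$ has entries $\sqrt{c_u/c_v}\,h_v(u)$. By (15), $Y^TY=I+O(\beta)$. Put $H=A^{-1/2}Y(Y^TY)^{-1}$. Its rows in $T$ vanish, its rows in $B$ form $\operatorname{diag}(c_v^{-1/2})$, and $AH$ vanishes outside $T\cup B$. Hence
$$H_v=c_v^{-1/2}h_v^{(T\cup B\setminus\{v\})},\qquad H^TAH=I+O(\beta),\qquad A^{1/2}H=Y+O(\beta).$$
It follows that $U_B=HQ$ has property 1.

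For the columns in $B_2$, apply Lemmas 3 and 2 to $HQ_2$. By (14), this costs $n\beta^{-C}$ nonzeros.

For the columns in $B_1$, let $K=[k_v/\sqrt{c_v}]_{v\in B}$, so that $A^{1/2}K=Y-X$. By (16), $\|HQ_1-KQ_1\|_A\le C\beta$. Take the columns of $K$ as pieces, with weight one. By (14), $K$ is $(s',1/(\beta\tau))$-decomposable with $s'=4nd/|\mathcal C|$, and $|B|s'\le8npd/\beta^2\le n$. Lemma 2 applied to $KQ_1$ again costs $n\beta^{-C}$ nonzeros.

Together these two approximations form $Z_B$, which has property 2. All pieces of $H_v$ vanish on $T\cup B\setminus\{v\}$. So does $k_v$, because $B$ contains no neighbours. Since $Q$ is upper triangular, property 3 follows. □

### 3.4. The ordering

The blocks are chosen as follows, where $C_2$ is a large constant.

**Algorithm 1: choice of the blocks**

1. Set $T:=\emptyset$.
2. Perform a *stage* for each $s=2^{\ell-1},\dots,2,1$, with $M$ and $\vartheta$ from Lemma 4. Then perform a final stage with $s=1$ and all $M_v=\infty$.
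3. In each stage, perform a *phase* for each $p=2^{-\ell}\beta,2^{1-\ell}\beta,\dots,\beta$.
4. In each phase, perform $\lceil C_2\ell^3/\beta\rceil$ *rounds*.
5. In each round, form the active set $\mathcal A=\{v\notin T:M_v\hat G_T(v,v)\ge p\}$. If it is nonempty, choose one of its classes uniformly at random, draw $B$ as in Lemma 5, and set $T:=T\cup B$.

**Proof of Theorem 1.** We show inductively that the hypotheses of Lemma 5 hold in every round, stopping if one of the random events below fails. Assume that $T$ is $2s$-divisible at the start of a stage. This holds for the first stage.

During a stage, the active set shrinks and the vectors $\hat h_v$ decrease. So (7) persists throughout a phase if it holds at its start. It holds in the first phase, because $pn\le\beta$.

*Condition (8) follows from (7).* In the final stage take $\theta_v=1$. In the other stages, let $M'$ be diagonal, with entries $p/\hat G_T(v,v)$ on $\mathcal A$ and zero elsewhere. Then $M'\le M$, and $\Phi=\hat G_TM'$ has entries $p\hat h_v(u)$ in the active columns.

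Let $\hat G'$ be the matrix $\hat G_T$ formed from $\hat A+M$. The identity $\hat G_T=\hat G'+\hat G'M\hat G_T$ gives
$$\Phi=\hat G'MN\le\Gamma N,\qquad N=M^+M'+\Phi,$$
where $M^+$ is the pseudoinverse of $M$. The matrix $N$ is nonnegative with row sums at most two. Put $\theta=N^T\vartheta$. Then $\sum\theta_v\le2n/s$. For active $u$, Lemma 4(a) gives
$$\sum_v(\Phi_{uv}-\theta_v)_+\le\sum_{u'}(\Gamma_{uu'}-\vartheta_{u'})_+\sum_vN_{u'v}\le2\eta.$$
Stopping the walk at its first visit to $\mathcal A\cup T$ shows that every other row of $\Phi$ is a convex combination of active rows and zero. By convexity, the bound holds for all $u$.

*A phase halves the bound in (7).* Fix a finite trajectory of the walk. Let $\nu$ be the number of distinct active indices that it visits before $T$. This number does not increase from round to round. Put $k=\lceil\beta/(4p)\rceil$, and suppose that $\nu\ge k$. If one of the first $k$ of these indices enters $B$, then $\nu$ falls below $k$.

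Some class contains $k'\ge k/(\ell+2)$ of these $k$ indices, and $k'p\le2\beta$. If that class is chosen, inclusion–exclusion shows that $B$ contains one of them with probability at least
$$k'p/2-2(k'p)^2\ge k'p/4 .$$
So each round brings $\nu$ below $k$ with probability at least $\beta/(16(\ell+2)^2)$. For $C_2$ large enough, the probability that $\nu\ge k$ at the end of the phase is at most $1/(16n^2(\ell+1)^2)$.

Now average over the trajectories from $u$, apply Markov's inequality, and take a union bound over $u$. Except with probability $1/(4(\ell+1)^2)$, at the end of the phase the walk from every $u$ has $\nu\ge k$ with probability at most $1/(4n)$. Since $\sum_{v\in\mathcal A}\hat h_v(u)$ is the mean of $\nu$ for the walk from $u$,
$$p\sum_{v\in\mathcal A}\hat h_v(u)\le p(k-1)+p/4\le\beta/2. \tag{17}$$
This gives (7) for the next phase. In the last phase of a stage we have $p=\beta$, and since $\hat h_v(v)=1$, (17) forces $\mathcal A=\emptyset$. In particular, the final stage ends with $T=V$.

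*Each earlier stage ends with an $s$-divisible set.* At its end, $y_v=M_v\hat G_T(v,v)<\beta$ for all $v\notin T$. Hence
$$y_v\le2^{-\ell}\beta+\sum_{p:\,p\le y_v}p,$$
where $p$ runs over the phase values. If $p\le y_v$, then $v$ was active at the end of phase $p$. By (17) and monotonicity,
$$(\hat G_TM\mathbf 1)_u=\sum_{v\notin T}\hat h_v(u)y_v\le\beta+(\ell+1)\beta/2\le1 .$$
Lemma 4(b) now completes the induction.

*Assembly.* There are $(\ell+1)^2$ phases and at most $C\ell^5/\beta$ rounds. The probability that a phase fails or a block is not good is at most $1/4+C\ell^5\beta$, which is less than one for small $c_0$. Fix a successful outcome.

List the blocks in the reverse order of their selection, keeping the order within each block. Put $U=[U_B]$ and $Z=[Z_B]$. By property 3, $Z$ is upper triangular. By property 1, different blocks of $U$ are $A$-orthogonal, so $U^TAU=I+O(\varepsilon)$. By property 2,
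$$\|Z-U\|_A\le\Big(\sum_B\|Z_B-U_B\|_A^2\Big)^{1/2}\le C\sqrt{\ell^5\beta}\le C\varepsilon .$$
Thus $Z^TAZ=I+O(\varepsilon)$ and $\operatorname{nnz}(Z)\le n\beta^{-C}$. □

## 4. Inverse factors for nonsymmetric H-matrices

We reduce the general case to Theorem 1 by summing the symmetric parts of Schur complements. This norm, and the choice of strongly dominant blocks, come from Cohen et al. [2]; see also [10].

**Theorem 2.** *Let $A$ be any real H-matrix. After a suitable symmetric permutation of $A$, there are a lower triangular matrix $W$ and an upper triangular matrix $Z$, each with at most $n(e\log2n)^C$ nonzeros, such that $\kappa(WAZ)\le C\log^2n$.*

**Proof.** Diagonal scalings can be absorbed into $W$ and $Z$. Change the signs of rows to make the diagonal positive. Scale the columns by $\hat A^{-1}\mathbf 1$ and the rows by $\hat A^{-T}\mathbf 1$. Then $A$ is strictly diagonally dominant by rows and by columns. Its Schur complements have the same property and a positive diagonal.

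Let $S$ be such a matrix, with diagonal $D$. By Schur's test, $D^{-1/2}SD^{-1/2}=I-N$ with $\|N\|\le1$. Hence
$$\|D^{-1/2}Sy\|^2\le2y^TSy,\qquad\|D^{-1/2}S^Ty\|^2\le2y^TSy. \tag{18}$$
Sample each index with probability $1/8$. Discard a sampled $u$ if the sum of $|s_{uv}|+|s_{vu}|$ over the other sampled $v$ exceeds $s_{uu}/2$. By Markov's inequality, each index survives with probability at least $1/16$. So some set $B$ containing at least a sixteenth of the indices satisfies $\|N[B,B]\|\le1/2$.

Eliminate $B$ and repeat. This gives Schur complements $S_0=A,S_1,\dots,S_q$, padded with zeros, and blocks $B_0,\dots,B_q$, where $q\le C\log n$. Put $E_k=S_k[B_k,B_k]$, and let $D_k$ be its diagonal. Then $\|D_k^{1/2}E_k^{-1}D_k^{1/2}\|\le2$. The matrix
$$F=\frac12\sum_k(S_k+S_k^T)$$
is symmetric and strictly diagonally dominant, with positive diagonal. Block elimination gives
$$x^TAy=\sum_k(S_k^Tx)_{B_k}^TE_k^{-1}(S_ky)_{B_k}.$$
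By (18) and Cauchy–Schwarz, $\|F^{-1/2}AF^{-1/2}\|\le4$.

Block elimination also gives $A^{-1}=\sum_kZ_kE_k^{-1}W_k^T$. Here $Z_k$ is the identity on $B_k$ and zero on later blocks, and $AZ_k$ vanishes on earlier blocks. The matrix $W_k$ is defined in the same way from $A^T$.

For $j\le k$ we have $S_jZ_k=AZ_k$, so $Z_k^TS_jZ_k=E_k$. For $j>k$ this product is zero. Thus $\|F^{1/2}Z_kD_k^{-1/2}\|^2\le\frac32(k+1)$, and the same holds for $W_k$. Therefore
$$\|F^{1/2}A^{-1}F^{1/2}\|\le\sum_k3(k+1)\le C\log^2n .$$
Take the ordering and the factor $Z$ given by Theorem 1 for $F$ with $\varepsilon=1$, and put $W=Z^T$. Since $\kappa(F^{1/2}Z)\le\sqrt2$, the result follows. □

## 5. Lower bounds for the Poisson matrix

Let $A$ be the seven-point Dirichlet Laplacian on an $m\times m\times m$ grid, with $n=m^3$ and diagonal entries $6$. The unknowns may be in any order. Let $Z_*$ be its exact unit upper triangular inverse factor.

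By [13, Theorem 1], the upper factor computed by the forward FAPINV algorithm for an M-matrix satisfies $0\le\hat Z\le Z_*$. Part (a) below covers all such factors, and also every truncation of $Z_*$.

**Theorem 3.** *For every ordering of the unknowns the following hold.*

*(a) Let $\hat Z$ be unit upper triangular with $|\hat Z|\le Z_*$, and let $D$ be a positive diagonal matrix. Then*
$$\operatorname{nnz}(\hat Z)\cdot\kappa(D\hat Z^TA\hat ZD)\ge cn^{4/3}.$$

*(b) Let $Z$ be any upper triangular matrix with $\kappa(Z^TAZ)\le1+\varepsilon$, where $0<\varepsilon\le1$. Then*
$$\operatorname{nnz}(Z)\ge cn\min\{e^{c/\varepsilon},n^{2/15}\}.$$

**Proof.** We use four standard estimates:
$$\mathbf 1^TA^{-1}\mathbf 1\ge cm^5,\qquad\|A^{-1}e_j\|^2\le Cm,\qquad A^{-1}\mathbf 1\le Cm^2\mathbf 1,\qquad\|y\|_{\ell^6}\le C\|y\|_A .$$
The first two follow from the sine expansion of $A$, and the third from the maximum principle. The last is the Sobolev inequality on $\mathbb Z^3$.

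Let $Z_0$ have the columns $h_j/\sqrt{c_j}$, formed with $T=\{j+1,\dots,n\}$. Then $Z_0Z_0^T=A^{-1}$. Since $c_j\le6$ and $0\le G_T\le A^{-1}$,
$$0\le Z_0e_j\le\sqrt6\,A^{-1}e_j. \tag{19}$$

(a) Put $Z=\hat ZD$, scaled so that the eigenvalues of $Z^TAZ$ lie in $[1/\kappa,1]$. Since $\|\hat Ze_j\|_A^2\ge c_j$, we have $D_{jj}^2\le1/c_j$. Hence $|Z|\le Z_0$, and (19) gives $\|Ze_j\|^2\le Cm$. By Cauchy–Schwarz in each column,
$$cm^5\le\mathbf 1^TA^{-1}\mathbf 1\le\kappa\sum_j(\mathbf 1^TZe_j)^2\le C\kappa m\operatorname{nnz}(Z).$$
This proves (a).

(b) Write $Z=Z_0Q$, where $Q$ is upper triangular. Scale $Z$ so that the eigenvalues of $Q^TQ=Z^TAZ$ lie in $[1,1+\varepsilon]$. Put $b=Z_0^T\mathbf 1$. Then $\|b\|^2\ge cm^5$, and $0\le b_j\le Cm^2$ by (19).

Let $\operatorname{nnz}(Z)=\rho n$. Let $\mathcal D$ index the columns with more than $\delta n\rho^{-3/2}$ nonzeros, where $\delta$ is a small constant. Then $r=|\mathcal D|\le\rho^{5/2}/\delta$.

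By the Hölder and Sobolev inequalities, a column $z$ with $t$ nonzeros satisfies $(\mathbf 1^Tz)^2\le Ct^{5/3}$. So
$$\sum_{j\notin\mathcal D}(\mathbf 1^TZe_j)^2\le C(\delta n\rho^{-3/2})^{2/3}\rho n=C\delta^{2/3}m^5\le\tfrac12\|b\|^2 .$$
Since $Z^T\mathbf 1=Q^Tb$ has norm at least $\|b\|$, we get
$$\|(Q^Tb)_{\mathcal D}\|\ge\|b\|/\sqrt2. \tag{20}$$
In particular $r\ge1$.

We now use bisection, as in the classical bound for triangular truncation [4, 6]. Consider a principal submatrix of $Q$ on an interval of indices. Its inverse is the corresponding submatrix of $Q^{-1}$, so its singular values lie in $[1,\sqrt{1+\varepsilon}]$. Split it as $\begin{pmatrix}Q'&E\\0&Q''\end{pmatrix}$. The off-diagonal block $Q'^TE$ of its Gram matrix has norm at most $\varepsilon$, and hence $\|E\|\le\varepsilon$.

Partition the indices into at most $2r+1$ intervals, with each element of $\mathcal D$ forming its own interval. Bisect this list of intervals recursively. The off-diagonal blocks on one level occupy disjoint rows and columns. So $Q$ differs from its block diagonal part by at most $\varepsilon\lceil\log_2(2r+1)\rceil$ in norm. Therefore
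$$\|(Q^Tb)_{\mathcal D}\|\le\varepsilon\lceil\log_2(2r+1)\rceil\|b\|+\sqrt2\,\|b_{\mathcal D}\|,\qquad\|b_{\mathcal D}\|\le C\sqrt{r/m}\,\|b\| .$$
By (20), either $r\ge cm$ or $r\ge ce^{c/\varepsilon}$. Since $\rho\ge(\delta r)^{2/5}$, part (b) follows. □

**Corollary 1.** *Let $n$ be large and $1/\log n\le\varepsilon\le1/\log\log n$. For the three-dimensional Poisson matrix, the least number of nonzeros in a triangular $Z$ with $\kappa(Z^TAZ)\le1+\varepsilon$, over all orderings, is $n\exp(\Theta(1/\varepsilon))$.*

**Proof.** Combine Theorems 1 and 3(b). □

## 6. Conclusion

Every H-matrix has, after reordering, triangular inverse factors of nearly linear size. They give any fixed condition number $1+\varepsilon$ for symmetric matrices with positive diagonal, and condition number $O(\log^2n)$ in general. The exponential dependence on $1/\varepsilon$ is necessary. For the three-dimensional Poisson matrix, factors that stay entrywise below the exact one cannot achieve nearly linear size with bounded condition number.

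The proof of Theorem 1 uses a fixed point theorem and large exponents, and we do not claim a practical algorithm. It remains open whether these factors can be computed in nearly linear time, and whether condition number $1+\varepsilon$ can be attained with nearly linear fill for nonsymmetric H-matrices.
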